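# A Short Proof of the Outlier-Robust Learning Guarantee for Single-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the estimation of a single-layer ReLU network from its outputs when each sample is an arbitrary outlier with probability $1-p$. The main theorem of Bulusu, Joseph, Gursoy and Varshney (2022) bounds the sample, time and space complexity of median-filtered gradient descent for this problem. We give a short proof of that theorem for the same algorithm. Of the six lemmas behind the original proof, we keep only Hoeffding's inequality for coin flips. The argument also gives more: the covariance error improves from $\epsilon+(1-p)$ to $\epsilon$, and for a fixed margin in the batch-size condition, $O(\epsilon^{-2}\log(2d/\delta))$ samples suffice in dimension $d$ with failure probability $\delta$.

## 1 Introduction

A Gaussian vector passed through one layer of rectified linear units (ReLUs) is among the simplest nonlinear generative models. Wu et al. (2019) learned it from clean data by fitting a truncated Gaussian to each coordinate and then estimating the angles between the rows of the weight matrix. Bulusu et al. (2022), abbreviated BJGV below, made this method robust by combining gradient descent (GD) with a median filter. Their proof, the only one we know for this algorithm, uses Hoeffding's inequality and five further lemmas. These are a strong-convexity bound of Daskalakis et al. (2018) that rests on anti-concentration of polynomials, a co-coercivity inequality, a concentration bound for truncated moments whose proof is omitted, and two angle lemmas of Wu et al.

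We keep BJGV's division into a coordinate stage and an angle stage, and the individual tools we use are classical. The Hessian of a log-partition function is a covariance matrix, a fact applied to truncated data by Daskalakis et al. (2018) and Lee et al. (2023). Prasad et al. (2018) and Diakonikolas et al. (2021) reduce robust estimation in exponential families to robust mean estimation, assuming curvature bounds. We also use the contraction view of GD (Polyak, 1987), the exponential moment method (Chernoff, 1952), and the majority argument for the median of means (Nemirovsky, Yudin, 1983; see Laforgue et al., 2020, for outliers). The angle stage uses the quadrant formula of Sheppard (1899), a threshold perturbation bound like that of Wu et al., and the bracketing idea from empirical process theory.

Related problems have also been solved without GD. Wu et al. remark that a sample median estimates the bias, and Liu et al. (2026) use moments to robustly learn a Gaussian truncated to an unknown halfspace. These results concern other estimators and do not give the theorem of BJGV.

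Our contributions are as follows.

- *One identity for three lemmas:* The Hessian formula for a single function of two variables replaces the strong-convexity, co-coercivity and concentration lemmas (Propositions 1 and 2).
- *Angles by counting:* We enclose the event counted by the algorithm between two fixed events. The batch-size condition already makes outliers rare, so they need no separate error term.
- *A stronger guarantee:* Theorem 1 has a smaller error and fewer logarithmic factors than the theorem of BJGV, which follows as Corollary 1.

The complete proof is in Sections 6 to 10.

## 2 The Learning Problem

Let $W\in\mathbb R^{d\times m}$ and $b\in\mathbb R^d$. We observe independent samples $x^{(1)},\dots,x^{(N)}$. For each sample, a latent vector $z\sim\mathcal N(0,I_m)$ is drawn and an independent coin is tossed. With probability $p$ the sample is the *inlier* $\mathrm{ReLU}(Wz+b)$. Otherwise it is an *outlier*, drawn from a fixed but arbitrary distribution. The task is to estimate $b$ and $\Sigma=WW^{\mathsf T}$.

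Write $W_i$ for the $i$-th row of $W$, $\sigma_i=\|W_i\|$, and $\theta_{ij}$ for the angle between $W_i$ and $W_j$. Thus $\Sigma_{ij}=\sigma_i\sigma_j\cos\theta_{ij}$. As in BJGV, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Our three assumptions are theirs.

**Assumption 1.** *We have $b_i\ge0$ for every $i$.*

## 3 The Estimation Algorithm

For $y>0$ and $v\in\mathbb R^2$ with $v_1>0$, define

$$T(y)=(y^2/2,\,-y),\qquad A(v)=\log\int_0^\infty e^{-v\cdot T(y)}\,dy,\qquad f_v(y)=e^{-v\cdot T(y)-A(v)}.$$

Then $f_v$ is the density of $\mathcal N(v_2/v_1,1/v_1)$ conditioned to be positive. In particular, the $i$-th coordinate of an inlier, given that it is positive, has density $f_{v^{(i)}}$, where

$$v^{(i)}=(1/\sigma_i^2,\ b_i/\sigma_i^2).$$

Let $h(v)=\mathbb E_vT$ be the mean of $T$ under $f_v$. It has a closed form in terms of the normal density and distribution function. For $r\ge1$, let $P$ be the projection onto the rectangle $\mathbb D_r=[1/r,r]\times[0,r]$.

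**Algorithm 1** (Algorithms 1 and 2 of BJGV with the median filter). The parameters are $r$, the batch size $N_B$, the step size $\gamma$, and the number of iterations $K$.

1. For each $i\in[d]$:
   - Split the positive values among $x_i^{(1)},\dots,x_i^{(N)}$, in order of arrival, into batches of size $N_B$. Discard any remainder.
   - Average $T$ over each batch, and let $\tilde g_i$ be the coordinatewise median of these averages.
   - Starting from $v(0)\in\mathbb D_r$, perform $K$ updates
   $$v(k+1)=P\big(v(k)-\gamma[\tilde g_i-h(v(k))]\big).\tag{1}$$
   - Set $\hat\sigma_i=v_1(K)^{-1/2}$, $\hat\Sigma_{ii}=\hat\sigma_i^2$ and $\hat b_i=v_2(K)/v_1(K)\ge0$.
2. For each $i<j$, let $\hat q_{ij}$ be the fraction of all $N$ samples with $x_i>\hat b_i$ and $x_j>\hat b_j$. Set $\hat\theta_{ij}=\pi-2\pi\hat q_{ij}$ and $\hat\Sigma_{ij}=\hat\Sigma_{ji}=\hat\sigma_i\hat\sigma_j\cos\hat\theta_{ij}$.

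BJGV's pseudocode starts at $0$, where $h$ is undefined, while their proof takes $v(0)\in\mathbb D_r$. We allow any start in $\mathbb D_r$, such as $P(0)$.

## 4 Error Bounds

Two propositions lead to the main theorem. The first contains all that we need about truncated Gaussians.

**Proposition 1.** *There are constants $\eta\in(0,1]$, $L>0$ and $M\ge r$, depending only on $r$, such that the following hold for every $v\in\mathbb D_r$.*

*(a) We have $\nabla A(v)=-h(v)$ and $\eta I\preceq\nabla^2A(v)\preceq LI$.*

*(b) If $\bar T$ is the average of $T$ over $n$ independent draws from $f_v$, and $0<t\le1$, then*
$$\mathbb P\{\|\bar T-h(v)\|_\infty>t\}\le4e^{-nt^2/(4M)}.$$

*Proof.* See Section 7. □

**Assumption 2.** *We have $v^{(i)}\in\mathbb D_r$ for every $i$.*

**Assumption 3.** *The step size is a constant $\gamma\in(0,1/L]$ that depends only on $r$.*

BJGV state Assumption 2 for the minimizer of the expected negative log-likelihood $v\cdot h(v^{(i)})+A(v)$, which is $v^{(i)}$. We take the smallest possible $L$, so Assumption 3 covers their step size. The second proposition is deterministic.

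**Proposition 2.** *Under Assumptions 1 to 3, let $s\in(0,1)$ and $t=\eta s/(8r^4)$. If $\|\tilde g_i-h(v^{(i)})\|_\infty\le t$ and $K\ge(\gamma\eta)^{-1}\log(8r^5/s)$, then*
$$|\hat b_i-b_i|\le s\sigma_i\quad\text{and}\quad|\hat\sigma_i-\sigma_i|\le s\sigma_i.\tag{2}$$

*Proof.* See Section 8. □

We now state the main result. Throughout, $p^+=p/(2-p)$.

**Theorem 1.** *Under Assumptions 1 to 3, there is a constant $C$, depending only on $r$, with the following property. Let $p\in(2/3,1]$ and $\epsilon,\delta,\zeta\in(0,1)$. Suppose that $K\ge C\log(2/\epsilon)$ and*
$$N_B\ge\frac{C}{\epsilon^2}\log\frac2\zeta,\qquad(p^+)^{N_B}\ge\frac{1+\zeta}2,\qquad N\ge\frac{64N_B}{\zeta^2}\log\frac{2d^2}\delta.\tag{3}$$
*Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\|\hat\Sigma-WW^{\mathsf T}\|\le\epsilon\|W\|^2\quad\text{and}\quad\|\hat b-b\|\le\epsilon\|W\|.$$
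*The algorithm takes $O(d^2N+dK)$ time and $O(dN+d^2)$ space.*

*Proof.* See Section 9. □

The batch conditions in (3) do not involve $\delta$. For fixed $\zeta$, whenever they can be met, $O(\epsilon^{-2}\log(2d/\delta))$ samples suffice. The original proof has $\log^3(d/\delta)$ here. A change of parameters gives the original statement.

**Corollary 1 (BJGV, Theorem 1).** *Under Assumptions 1 to 3, let $p\in(2/3,1]$, $\epsilon\in(0,1)$, $\delta\in(0,1/2)$ and $\zeta\in(0,1-2\delta)$. Take $K=\lceil C\log(2/\epsilon)\rceil$, and let the batch size $N_B=\tilde O(\epsilon^{-2}\log(1/\delta))$ satisfy*
$$N_B\ge\frac{2C}{\epsilon^2}\log\frac1\delta\quad\text{and}\quad N_B\log\frac1{p^+}\le\log\frac{2(1-\delta)}{1+\zeta}.\tag{4}$$
*Put $S=\frac1p\big[\frac1p+\frac1{\zeta^2\epsilon^2}\big]\log\frac d\delta$. Using $\tilde O(S)$ samples, $\tilde O(d^2S)$ time and $\tilde O(dS+d^2)$ space, Algorithm 1 achieves*
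$$\|\hat\Sigma-WW^{\mathsf T}\|\le[\epsilon+(1-p)]\|W\|^2\quad\text{and}\quad\|\hat b-b\|\le\epsilon\|W\|$$
*with probability at least $1-\delta$. The constants depend only on $r$.*

*Proof.* See Section 10. □

The first inequality in (4) spells out BJGV's $\tilde O$ condition, which their discussion treats as a lower bound on $N_B$. In the second, their printed theorem has $\log(2/p)$ in place of $\log(1/p^+)$. Taken literally, that would force $N_B<1$, although their text intends no restriction when $p=1$. We use the value $p/(2-p)$ from their equation (56). Since $p^+\ge p/2$, our hypothesis is weaker than the printed one, and it can be met whenever $p$ is close enough to $1$. In both papers the batch conditions require $1-p=O(\epsilon^2)$.

The shorter route also avoids two gaps in the original angle analysis. Its equation (66) applies Hoeffding's inequality to indicators that are dependent through $\hat b$, and its equation (70) drops a factor $2\pi$ in front of $1-p$.

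## 5 Conclusion

We proved the main guarantee of BJGV from one Hessian identity and three counts: positive samples, accurate batches, and samples in a shifted quadrant. The proof leaves the algorithm unchanged and strengthens the bounds. We did not revisit their total variation corollary or their lower bound.

## 6 Toolbox

We quote one result.

**Lemma 1 (Hoeffding, 1963).** *Let $F$ be the fraction of successes in $n$ independent trials with success probability $q$. For $a>0$, each of $\mathbb P\{F\ge q+a\}$ and $\mathbb P\{F\le q-a\}$ is at most $e^{-2na^2}$.*

## 7 Proof of Proposition 1

On the half-plane $v_1>0$, the integrand defining $A$ has Gaussian decay, locally uniformly in $v$. So $A$ is smooth, and differentiating under the integral gives

$$\nabla A(v)=-\mathbb E_vT,\qquad\nabla^2A(v)=\mathrm{Cov}_v(T).$$

(a) For $a\ne0$, the polynomial $a\cdot T(y)$ is nonconstant, so it has positive variance under the density $f_v$. Thus $\nabla^2A$ is positive definite and continuous. On the compact set $\mathbb D_r$, its eigenvalues therefore have a maximum $L$ and a lower bound $\eta\in(0,1]$.

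(b) The points within distance $1/(2r)$ of $\mathbb D_r$ also form a compact subset of the half-plane. Choose $M\ge r$ such that $\nabla^2A\preceq2MI$ there. For $\|w\|\le1/(2r)$, the definition of $A$ and Taylor's theorem give

$$\log\mathbb E_v\,e^{w\cdot(T-h(v))}=A(v-w)-A(v)+w\cdot\nabla A(v)\le M\|w\|^2.$$

Let $a$ be one of $(\pm1,0),(0,\pm1)$, and take $w=\lambda a$ with $\lambda=t/(2M)\le1/(2r)$. By Markov's inequality,

$$\mathbb P\{a\cdot(\bar T-h(v))>t\}\le e^{n(M\lambda^2-\lambda t)}=e^{-nt^2/(4M)}.$$

Summing over the four choices of $a$ proves (b). □

## 8 Proof of Proposition 2

Write $v^*=v^{(i)}$ and $G(v)=v+\gamma h(v)$. The Jacobian of $G$ is the symmetric matrix $I-\gamma\nabla^2A$, whose eigenvalues lie in $[0,1-\gamma\eta]$ on the convex set $\mathbb D_r$. Hence $G$ is $(1-\gamma\eta)$-Lipschitz there. Now

$$v(k+1)=P\big(G(v(k))-\gamma\tilde g_i\big),\qquad v^*=P\big(G(v^*)-\gamma h(v^*)\big).$$

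Since $P$ does not increase distances,

$$\|v(k+1)-v^*\|\le(1-\gamma\eta)\|v(k)-v^*\|+\sqrt2\,\gamma t.$$

Iterating from $\|v(0)-v^*\|\le2r$ gives

$$\|v(K)-v^*\|\le2re^{-\gamma\eta K}+\frac{\sqrt2\,t}\eta\le\frac s{2r^4}.$$

On $\mathbb D_r$, the gradients of $v_2/v_1$ and $v_1^{-1/2}$ have norm at most $2r^3$. Both errors in (2) are therefore at most $s/r$, and $s/r\le s\sigma_i$ because $\sigma_i\ge r^{-1/2}$. □

## 9 Proof of Theorem 1

Set $s=\epsilon/22$ and $t=\eta s/(8r^4)$. Choose $C$, depending only on $r$, so large that the hypotheses imply

$$K\ge\frac1{\gamma\eta}\log\frac{8r^5}s\quad\text{and}\quad N_B\ge\frac{4M}{t^2}\log\frac{16}\zeta.$$

In particular, $N_B\ge s^{-2}$. Each failure probability below will be at most

$$\rho=\exp\Big(-\frac{N\zeta^2}{64N_B}\Big)\le\frac\delta{2d^2}.$$

Since $p^{N_B}\ge(p^+)^{N_B}>1/2$, outliers are rare:

$$1-p\le\log(1/p)\le1/N_B\le s.\tag{5}$$

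*Biases and row norms.* Fix $i$. As $b_i\ge0$, a sample is an inlier with $x_i>0$ with probability at least $p/2>1/3$. By Lemma 1, at least $N/4$ samples have $x_i>0$, except with probability $e^{-N/72}\le\rho$.

Condition on the set of indices of these samples, and suppose it has at least $N/4$ elements. There are then $B\ge\lfloor N/(4N_B)\rfloor\ge N/(8N_B)$ batches. The retained samples are independent and identically distributed. Each is an inlier with probability at least

$$\frac{p/2}{p/2+(1-p)}=p^+,$$

and in that case its $i$-th coordinate has density $f_{v^{(i)}}$.

Call a batch *accurate* if both coordinates of its average of $T$ are within $t$ of those of $h(v^{(i)})$. By (3) and Proposition 1(b), each batch is accurate with probability at least

$$(p^+)^{N_B}\Big(1-\frac\zeta4\Big)\ge\frac12+\frac\zeta4.$$

By Lemma 1, more than half of the batches are accurate, except with probability $e^{-B\zeta^2/8}\le\rho$. An interval containing more than half of a list contains its median, so then $\|\tilde g_i-h(v^{(i)})\|_\infty\le t$. By Proposition 2, the bounds (2) hold for this $i$ except with probability $2\rho$.

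*Angles.* Fix $i<j$, and let $u_i=W_i\cdot z/\sigma_i$ and $u_j=W_j\cdot z/\sigma_j$. Each is standard normal. In a plane containing $W_i$ and $W_j$, the conditions $u_i>0$ and $u_j>0$ cut out a wedge of angle $\pi-\theta_{ij}$. Rotational symmetry gives

$$q:=\mathbb P\{\min(u_i,u_j)>0\}=\frac{\pi-\theta_{ij}}{2\pi},$$

and this formula is immediate if the rows are collinear. For a single sample, define the events

$$E^-=\{\text{inlier and }\min(u_i,u_j)>s\},\qquad E^+=\{\text{outlier or }\min(u_i,u_j)>-s\}.$$

A standard normal variable falls in a given interval of length $s$ with probability at most $s/2$. Together with (5), this gives $\mathbb P(E^-)\ge q-2s$ and $\mathbb P(E^+)\le q+2s$. Neither event involves $\hat b$, so Lemma 1 applies to their frequencies $F^-$ and $F^+$ among the $N$ samples. Except with probability $2e^{-2Ns^2}\le2\rho$,

$$F^-\ge q-3s\quad\text{and}\quad F^+\le q+3s.\tag{6}$$

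By a union bound, (2) and (6) hold for all indices and pairs except with probability $(d^2+d)\rho\le\delta$. Assume from now on that they do.

Because $\hat b_i\ge0$, an inlier has $x_i>\hat b_i$ exactly when $u_i>(\hat b_i-b_i)/\sigma_i$. By (2), this threshold lies in $[-s,s]$, and the same holds for $j$. So every sample in $E^-$ is counted in $\hat q_{ij}$, and every counted sample is in $E^+$. Thus $F^-\le\hat q_{ij}\le F^+$, and (6) gives

$$|\hat\theta_{ij}-\theta_{ij}|=2\pi|\hat q_{ij}-q|\le6\pi s.$$

*Overall error.* Put $\hat\theta_{ii}=\theta_{ii}=0$. For all $i,j$,

$$|\hat\Sigma_{ij}-\Sigma_{ij}|\le|\hat\sigma_i\hat\sigma_j-\sigma_i\sigma_j|+\sigma_i\sigma_j|\hat\theta_{ij}-\theta_{ij}|\le(3+6\pi)s\,\sigma_i\sigma_j\le\epsilon\,\sigma_i\sigma_j.$$

Also $|\hat b_i-b_i|\le\epsilon\sigma_i$. Squaring, summing, and using $\sum_i\sigma_i^2=\|W\|^2$ proves both error bounds.

*Complexity.* We charge unit cost for arithmetic and for evaluating $h$ and elementary functions. For each coordinate, the batch averages and their medians take $O(N)$ time using linear-time selection, and (1) takes $O(K)$ time. Each pair takes $O(N)$ time. Storing the data and the output takes $O(dN+d^2)$ space. □

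## 10 Proof of Corollary 1

Let $\zeta'=\zeta+\delta<1$. By (4) and $\delta<1/2$,

$$(p^+)^{N_B}\ge\frac{1+\zeta}{2(1-\delta)}\ge\frac{1+\zeta'}2\quad\text{and}\quad\log\frac2{\zeta'}\le2\log\frac1\delta.$$

So Theorem 1 applies with $\zeta'$ in place of $\zeta$ whenever $N\ge64N_B\zeta^{-2}\log(2d^2/\delta)$, and this threshold is $\tilde O(S)$. The error, time and space bounds follow. □
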